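\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Psh}{\Psi_{\rm sh}}

\title{The Boundary Complexity of Near-Optimal Collective Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collective tube MPC certifies an error tube through a beta law whose parameter is the number of boundary trajectories of the calibrator. Its ideal tube, however, solves a mixed-integer program with $r$ discarded trajectories and need not have a small boundary. This paper determines how well a calibrator with a small boundary can approximate that ideal. For tubes with $M$ nonnegative thresholds and any continuous nondecreasing tightening cost, the least boundary size that guarantees $\rho$ times the optimal cost on every sample lies between $\tau(r+1)$ and $\tau r+M$. Here $\tau$ is a fractional covering number determined by the cost and by $\rho$. The upper bound comes from a peeling rule that selects the tube shape on the calibration data and, for continuous scores, keeps the exact beta law. For shift-compatible boxes, $\tau\le\rho/(\rho-1)$, and a polynomial-time rule achieves this factor. With time-invariant weights, the factor is sharp for every plant as the horizon grows. With positive weights, $\rho=1$ requires exactly $M(r+1)$ boundary trajectories. Under independent sampling, $\tau$ is also the sharp asymptotic risk inflation for calibrators that certify a box and use no tuning data. Finally, under the small-set expansion hypothesis and ${\rm P}\ne{\rm NP}$, no polynomial-time designer, certified or not, improves on $\rho/(\rho-1)$ for the sum of the widths.
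\end{abstract}

\begin{IEEEkeywords}
Tube MPC, chance constraints, scenario optimization, sample compression, tolerance regions, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

Tube model predictive control (MPC) tightens the nominal constraints by sets that contain the prediction error \cite{Mayne2005}. In the collective tube MPC of Calafiore \cite{CTMPC}, these sets are fitted to recorded error trajectories. Two results support that design. The first is statistical: if the calibrator has a \emph{proper boundary} of $s$ trajectories, then the escape probability of its tube follows a beta law with mean $s/(N+1)$, where $N$ is the sample size. The second is deterministic: the cheapest tube that discards $r$ whole trajectories costs no more than any modular tube that spreads $r$ discards over the individual constraints.

These two results concern different tubes. As \cite{CTMPC} points out, the optimized tube need not have a boundary of size $r+1$, and computing it requires a mixed-integer program. That paper suggests greedy discarding rules with a proper boundary as a substitute, without a cost guarantee. Its experiments fix the shape on separate tuning data and calibrate one scale.

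We ask how close \emph{any} proper calibrator can come to the collective optimum. With $M$ thresholds, matching the optimum can require $M(r+1)$ boundary trajectories. This is what a modular design pays when it grants the whole budget $r$ to every threshold, so the Bonferroni factor $M$ returns in full. A fixed loss in cost removes that factor. For shift-compatible boxes, $2r+M$ boundary trajectories give a tube within a factor two of the optimum, and $11r+M$ give one within ten percent. The coefficients $2$ and $11$ cannot be lowered uniformly in the horizon.

Three lines of earlier work are closest. First, peeling extreme observations in an adaptive order preserves the beta law, by the theory of statistically equivalent blocks \cite{Tukey1947,Fraser1951}; see \cite{Boundaries} for the boundary formulation. That theory leaves the order free, and our task is to choose it. The scheme of \cite{Romao2023} removes a whole support set at each stage and has a beta-type certificate. By the observation of \cite{SimHartley2006} that each support set contains an outlier, such schemes match optimal discarding at a price of the dimension times $r+1$.

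Second, the boundaries of the exact optimizer are studied in \cite{Gartner2015,Foundations}, whereas our lower bounds cover all proper calibrators and all approximation factors. The optimizer can also be certified without a boundary, by the bound of \cite{CampiGaratti2011}, which carries a combinatorial factor, or by recalibration on a second sample \cite{Pang2025}.

Third, the trade-off between a cost factor $\rho$ and a risk factor $\rho/(\rho-1)$ is known as a bicriteria guarantee. Xie and Ahmed \cite{XieAhmed2020} obtain it for chance-constrained covering problems by scaling a convex relaxation; see also \cite{Hayrapetyan2005}. We obtain it together with an exact finite-sample risk law, prove matching lower bounds, and find its counterpart for every continuous monotone cost. Our credit argument is adapted from the local-ratio method \cite{BarYehuda1985} and from online caching \cite{Young2002}.

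The results concern offline calibration and worst-case guarantees. The online controller is that of \cite{CTMPC}. Specifically, we prove the following.
\begin{enumerate}
\item A peeling calibrator has a proper boundary of any prescribed size $s\ge M$. For sublinear costs, including the cost of shift-compatible boxes, it is within a factor $\nu/(\nu-r)$ of the optimum simultaneously for all $r<\nu:=s-M+1$.
\item For every continuous nondecreasing cost, the least boundary size that guarantees a factor $\rho$ is $\tau r$ up to an additive term of at most $M$, for an explicit covering number $\tau$.
\item Under independent sampling, proper calibrators that certify a box at risk $\eps$ without tuning data can asymptotically come within a factor $\rho$ of every box of risk $\alpha$ if $\eps>\tau\alpha$. They cannot if $\eps<\tau\alpha$.
\item Under the small-set expansion hypothesis and standard complexity assumptions, the factor $\rho/(\rho-1)$ is optimal for the sum of the widths among all polynomial-time designers, even those with tuning data.
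\end{enumerate}

Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:peeling} constructs the calibrator. Section~\ref{sec:least} bounds the least boundary size, and Section~\ref{sec:limits} gives the statistical and computational limits. Section~\ref{sec:numerics} evaluates the bounds at the dimensions used in \cite{CTMPC}. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} close the paper, and two longer proofs are in the appendices.

\section{Problem Setup}\label{sec:problem}

Inequalities, maxima and absolute values of vectors and matrices are componentwise. For $x\in\R^M$ and $J\subseteq[M]:=\{1,\ldots,M\}$, we write $x(J):=\sum_{h\in J}x_h$. The vector $x^{-J}$ is $x$ with the entries in $J$ set to zero.

\subsection{Error trajectories, boxes, and tightening cost}

The prediction error obeys
\begin{equation}
e_{t+1}=A_Ke_t+w_t,\qquad e_0=0,\qquad e_t\in\R^n,
\label{eq:error}
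\end{equation}
over a horizon $H$. We identify a trajectory with a vector $y\in\R_+^M$ of nonnegative scores. The main example is $y_{t,j}=|e_{t,j}|$, with $M=nH$. Our upper bounds hold for any nonnegative scores. The lower bounds use the fact that every $y\in\R_+^M$ can occur. This is true in the main example, since \eqref{eq:error} is a bijection between disturbance sequences and error trajectories.

A threshold vector $q\in\R_+^M$ defines the box $\{y:y\le q\}$. Its risk under the trajectory law is $V(q):=\Pp\{y\not\le q\}$, and its tightening cost is $\Psi(q)$.

\begin{assumption}[Monotone cost]\label{ass:cost}
The function $\Psi:\R_+^M\to[0,\infty)$ is continuous and nondecreasing.
\end{assumption}

This assumption is in force throughout. We call $\Psi$ \emph{sublinear} if
\begin{equation}
\Psi(q)=\max_{g\in\mathcal G}g^\top q
\label{eq:sublinear}
\end{equation}
for a nonempty compact set $\mathcal G\subset\R_+^M$.

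The cost relevant to MPC is of this kind. Recursive feasibility in \cite{CTMPC} rests on the shift conditions $A_K^t\cS_1\oplus\cS_t\subseteq\cS_{t+1}$ for the tube cross-sections. Given raw half-widths $q=(q_1,\ldots,q_H)$ with $q_t\in\R_+^n$, the smallest enclosing boxes that satisfy these conditions have half-widths
\begin{equation}
b_1=q_1,\qquad b_{t+1}=\max\{q_{t+1},\,b_t+|A_K^t|b_1\}.
\label{eq:closure}
\end{equation}
The support function of a box is linear in its half-widths. Hence the weighted sum of the state and input tightenings is
\begin{equation}
\Psh(q)=\sum_{t=1}^H c_t^\top b_t(q),\qquad c_t\in\R_+^n.
\label{eq:psh}
\end{equation}
This function is built from nonnegative linear forms by sums and maxima, so it is sublinear.

\subsection{Proper calibrators}

A sample $T=(y^1,\ldots,y^N)$ is \emph{tie-free} if no two of its members agree in any score. Its subsample with index set $I$ is $T_I$. A calibrator assigns to each sample a certified set $\cE(T)\subseteq\R_+^M$, measurably and independently of the sample order. The certified set need not be a box. Its cost is $\Psi(\hat q(T))$, where $\hat q(T)$ defines the smallest box containing it. An unbounded set has infinite cost.

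\begin{definition}[Proper calibrator \cite{CTMPC}]\label{def:proper}
A calibrator, defined for all sample sizes at least $s$, is \emph{proper with boundary size at most $s$} if every such tie-free sample $T$ has an index set $\cB(T)$, with $|\cB(T)|\le s$, such that for all $I$ with $|I|\ge s$:
\begin{enumerate}
\item[(B1)] $y^i\in\cE(T_I)$ for all $i\notin I$ if and only if $\cB(T)\subseteq I$;
\item[(B2)] if $\cB(T)\subseteq I$, then $\cB(T_I)=\cB(T)$ in the original indices.
\end{enumerate}
\end{definition}

We use the following certificate from \cite{CTMPC}. Suppose that $|\cB(T)|=s$ always, and that the $N\ge s$ calibration trajectories are independent, identically distributed (i.i.d.) and almost surely tie-free. Then the probability $V_N$ that a fresh trajectory falls outside $\cE(T)$ has the ${\rm Beta}(s,N-s+1)$ law:
\begin{equation}
\Pp^N\{V_N>\eps\}=B_{N,s}(\eps):=\sum_{j=0}^{s-1}\binom Nj\eps^j(1-\eps)^{N-j}.
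\label{eq:beta}
\end{equation}

\subsection{Approximate collective dominance}

Let $D_T(q):=|\{i:y^i\not\le q\}|$. The collective optimum with an integer budget of $r\ge0$ discards is
\begin{equation}
\Psi_r^\star(T):=\min\{\Psi(q):q\in\R_+^M,\ D_T(q)\le r\}.
\label{eq:opt}
\end{equation}
The closure \eqref{eq:closure} only enlarges a box and leaves shift-compatible boxes unchanged. For $\Psi=\Psh$, problem \eqref{eq:opt} is therefore the mixed-integer box design of \cite{CTMPC} without its terminal inclusions. Remark~\ref{rem:terminal} treats those inclusions.

\begin{definition}[Dominance factor]
For $\rho\ge1$, a calibrator is \emph{$(\rho,r)$-dominant} if
\begin{equation}
\Psi(\hat q(T))\le\rho\,\Psi_r^\star(T)
\label{eq:dominant}
\end{equation}
for every tie-free sample on which it is defined. We write $s^\star(\rho,r)$ for the least $s$ such that some proper calibrator with boundary size at most $s$ is $(\rho,r)$-dominant.
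\end{definition}

\section{Calibration by Weighted Peeling}\label{sec:peeling}

\subsection{The calibrator}

To \emph{peel score $h$} means to remove, among the trajectories not yet removed, the one with the largest $h$th score, and to set $q_h$ equal to that score. The removed trajectory is the \emph{holder} of $h$ until score $h$ is peeled again. Ties are broken by independent uniform labels attached to the trajectories.

A \emph{share rule} is a Borel map $p$ from $\R_+^M$ to the probability vectors on $[M]$. Fix a share rule and an integer $s$ with $M\le s\le N$, and put $\nu:=s-M+1$.

The calibrator first peels the scores $1,\ldots,M$ once each and sets a credit vector $z\in\R^M$ to zero. It then performs the following steps in rounds $\ell=1,\ldots,\nu$.
\begin{enumerate}
\item Let $q^\ell$ be the current thresholds, and put $p^\ell:=p(q^\ell)$.
\item Compute
\begin{equation}
\Delta_\ell:=\min_{h:\,p_h^\ell>0}\frac{1-z_h}{p_h^\ell},
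\end{equation}
and let $h_\ell$ be the smallest minimizing index. Replace $z$ by $z+\Delta_\ell p^\ell$.
\item If $\ell<\nu$, peel score $h_\ell$ and reset $z_{h_\ell}$ to zero.
\end{enumerate}
The certified set is the box with thresholds $\hat q:=q^\nu$.

Exactly $s$ trajectories are removed, and the credits remain in $[0,1]$. Each peel maximizes over fewer trajectories than the preceding one, so
\begin{equation}
q^1\ge q^2\ge\cdots\ge q^\nu=\hat q.
\label{eq:nested}
\end{equation}
After sorting each score, a run takes $O(NM\log N)$ operations in total, plus $\nu$ evaluations of $p$.

\subsection{Finite-sample certificate}

The next statement is an instance of the classical block construction \cite{Tukey1947,Fraser1951}. We verify it in the terms of Definition~\ref{def:proper}.

\begin{proposition}[Peeling is proper]\label{prop:proper}
For every share rule, the peeling calibrator is proper with boundary size exactly $s$. For i.i.d.\ trajectories,
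\begin{equation}
\Pp^N\{V(\hat q)>\eps\}\le B_{N,s}(\eps),
\end{equation}
with equality if every score has a continuous distribution.
\end{proposition}

\begin{proof}
Let $T$ be tie-free, and let $\cB(T)$ index the removed trajectories. The score to be peeled next depends only on the trajectories removed so far.

If $\cB(T)\subseteq I$, induction over the peels shows that the runs on $T$ and $T_I$ coincide. This gives (B2). An omitted trajectory was available at the last peel of each score in the run on $T$, so it lies below $\hat q$.

Conversely, suppose that all omitted trajectories lie below $\hat q(T_I)$. By \eqref{eq:nested} and the absence of ties, none of them beats the winner of any peel in the run on $T_I$. The two runs again coincide, so $\cB(T)\subseteq I$. This proves (B1), and \eqref{eq:beta} gives the equality.

If ties can occur, apply the same argument to the pairs (score, label) in lexicographic order. The resulting certified set obeys \eqref{eq:beta}, and all its members satisfy $y\le\hat q$.
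\end{proof}

\subsection{Cost guarantee}

All our upper bounds follow from one charging argument.

\begin{lemma}[Charging the discards]\label{lem:charge}
For every share rule, every sample $T$ and every $q^\circ\in\R_+^M$, there are a round $\ell$ and a set $J\subseteq[M]$ such that
\begin{equation}
(q^\ell)^{-J}\le q^\circ,\qquad p^\ell(J)\le D_T(q^\circ)/\nu.
\end{equation}
\end{lemma}

\begin{proof}
Put $J_\ell:=\{h:q_h^\ell>q_h^\circ\}$, so that $(q^\ell)^{-J_\ell}\le q^\circ$. In round $\ell$, pay the credit $\Delta_\ell p_h^\ell$ to the current holder of $h$. Each removed trajectory holds one score during one interval of rounds, and that interval starts with zero credit. Hence no trajectory is paid more than one unit.

If $h\in J_\ell$, the holder of $h$ has $y_h=q_h^\ell>q_h^\circ$, so $q^\circ$ rejects it. Therefore
\begin{equation}
\sum_{\ell=1}^\nu\Delta_\ell\,p^\ell(J_\ell)\le D_T(q^\circ).
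\label{eq:charge}
\end{equation}
After step 2 of round $\ell$, the holder of $h_\ell$ has been paid exactly one unit. These $\nu$ holders are distinct, so the total payment $\sum_\ell\Delta_\ell$ is at least $\nu$. By \eqref{eq:charge}, a weighted average of the numbers $p^\ell(J_\ell)$ is at most $D_T(q^\circ)/\nu$, and so is one of them.
\end{proof}

For a sublinear cost, let $g(q)$ be a Borel choice of maximizer in \eqref{eq:sublinear}. Give each score its share of the current cost:
\begin{equation}
p_h(q):=\frac{g_h(q)\,q_h}{\Psi(q)},
\label{eq:euler}
\end{equation}
with uniform shares if $\Psi(q)=0$. Since $\Psi(q^{-J})\ge g(q)^\top q^{-J}$, these shares satisfy
\begin{equation}
\Psi(q^{-J})\ge\bigl(1-p(q)(J)\bigr)\Psi(q),\qquad J\subseteq[M].
\label{eq:share}
\end{equation}
For $\Psh$, a maximizer $g(q)$ is found by tracing the active terms of \eqref{eq:closure} backward. No optimization problem has to be solved.

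\begin{theorem}[Sublinear costs]\label{thm:sublinear}
Let $\Psi$ be sublinear. With the shares \eqref{eq:euler}, the peeling calibrator satisfies
\begin{equation}
\Psi(\hat q)\le\frac{\nu}{\nu-r}\,\Psi_r^\star(T),\qquad \nu=s-M+1,
\label{eq:ratio}
\end{equation}
for every sample $T$ and every $0\le r<\nu$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:charge} to a minimizer $q^\circ$ of \eqref{eq:opt}. Monotonicity, \eqref{eq:share} and \eqref{eq:nested} give
\[
\Psi(q^\circ)\ge\Psi\bigl((q^\ell)^{-J}\bigr)\ge\Bigl(1-\frac r\nu\Bigr)\Psi(q^\ell)\ge\Bigl(1-\frac r\nu\Bigr)\Psi(\hat q).\qedhere
\]
\end{proof}

\begin{remark}[Shapes fixed in advance]
The order-statistic calibrators of \cite{CTMPC} have no comparable guarantee. Take $\Psi(q)=\one^\top q$. A scalar-score tube $\hat q=\lambda\omega$ with fixed shape $\omega>0$ has worst-case factor at least $M$: concentrate the sample near the unit vector of the smallest entry of $\omega$. A modular tube with fixed budgets $r_h$ and $\sum_h(r_h+1)<M(r+1)$ has an unbounded factor. Indeed, some $r_h+1$ is at most $r$, and that many trajectories may have an arbitrarily large $h$th score.
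\end{remark}

\begin{remark}[Terminal inclusions]\label{rem:terminal}
For polytopic constraints and a fixed polytopic terminal set and gain, the terminal inclusions of \cite{CTMPC} are finitely many inequalities $f_i^\top b\le d_i$ with $f_i\ge0$. Suppose that all $d_i>0$, and let $d_0>0$ be a cost budget. Then
\[
\Psi(q):=\max\Bigl\{\Psh(q)/d_0,\ \max_i f_i^\top b(q)/d_i\Bigr\}
\]
is sublinear. Suppose that some shift-compatible tube with $r$ discards still meets the budget and the inclusions after scaling by $\nu/(\nu-r)$. Theorem~\ref{thm:sublinear} then gives $\Psi(\hat q)\le1$. Thus the tube $b(\hat q)$ meets the budget, is shift-compatible, and satisfies the terminal inclusions.
\end{remark}

\section{The Least Boundary Size}\label{sec:least}

\subsection{The covering number of a cost}

A calibrator must protect itself against every group of thresholds whose removal would save more than a factor $\rho$.

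\begin{definition}[Critical sets and covering number]
A set $J\subseteq[M]$ is \emph{critical at $q$} if $\rho\,\Psi(q^{-J})<\Psi(q)$. A \emph{cover at $q$} is a vector $x\in\R_+^M$ with $x(J)\ge1$ for every such $J$. The covering number of $\Psi$ is
\begin{equation}
\tau=\tau(\rho):=\max_{q\in\R_+^M}\ \min\{\one^\top x:x\text{ is a cover at }q\}.
\label{eq:tau}
\end{equation}
\end{definition}

The empty set is never critical, so $\tau\le M$. The maximum is attained because there are finitely many possible families of critical sets.

\subsection{Upper and lower bounds}

\begin{theorem}[Boundary complexity of dominance]\label{thm:main}
Under Assumption~\ref{ass:cost}, for every $\rho\ge1$ and every integer $r\ge0$,
\begin{equation}
\tau(\rho)\,(r+1)\ \le\ s^\star(\rho,r)\ \le\ \lfloor\tau(\rho)\,r\rfloor+M.
\label{eq:main}
\end{equation}
There is a share rule, independent of $r$, for which peeling is $(\rho,r)$-dominant whenever $s\ge\lfloor\tau r\rfloor+M$. The lower bound holds even if \eqref{eq:dominant} is required at only one sample size $N\ge s$.
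\end{theorem}

\begin{proof}
\emph{Upper bound.} Choose one optimal cover $x$ for each nonempty family of critical sets, and let $p(q):=x/\one^\top x$. Use uniform shares where no set is critical. This rule is Borel, and $p(q)(J)\ge1/\tau$ whenever $J$ is critical at $q$.

If $s\ge\lfloor\tau r\rfloor+M$, then $\nu>\tau r$. Apply Lemma~\ref{lem:charge} to a minimizer $q^\circ$ of \eqref{eq:opt}. The resulting set satisfies $\tau\,p^\ell(J)\le\tau r/\nu<1$, so it is not critical at $q^\ell$. Hence
\[
\Psi(\hat q)\le\Psi(q^\ell)\le\rho\,\Psi\bigl((q^\ell)^{-J}\bigr)\le\rho\,\Psi(q^\circ).
\]
The calibrator is proper by Proposition~\ref{prop:proper}.

\emph{Lower bound.} Let $q$ attain the maximum in \eqref{eq:tau}. Critical sets remain critical under small perturbations of $q$, so we may assume $q>0$. By continuity, there is $0<\eta<\min_hq_h$ such that, for every critical $J$,
\begin{equation}
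\rho\,\Psi(\bar q^J)<\Psi(q),\qquad \bar q^J:=q^{-J}+\eta\one.
\label{eq:eta}
\end{equation}
Let $C_0:=(0,\eta)^M$, and let $C_h$ be the translate of $C_0$ by $q_h$ along axis $h$. These cubes are disjoint. The box $\bar q^J$ rejects the cubes $C_h$ with $h\in J$ and accepts all the others. A box that meets each of $C_1,\ldots,C_M$ has thresholds at least $q$.

Consider a proper calibrator with boundary size at most $s<\tau(r+1)$, and fix $N\ge s$. Take a tie-free sample $T$ with $N$ points in $C_0$ and $s+1$ points in each other cube. For $h\in[M]$, let $k_h$ count the boundary points of $T$ in $C_h$. The entries of $k/(r+1)$ sum to less than $\tau$, so this vector is not a cover at $q$. Thus some critical set $J$ has $k(J)<r+1$, that is, $k(J)\le r$.

Extend $\cB(T)$ to an index set $I$ of size $N$ by adding points of $C_0$. By (B1), the set $\cE(T_I)$ contains every omitted point. Each of $C_1,\ldots,C_M$ contains an omitted point, so $\hat q(T_I)\ge q$. On the other hand, $\bar q^J$ rejects only $k(J)\le r$ members of $T_I$. Therefore
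\[
\Psi(\hat q(T_I))\ge\Psi(q)>\rho\,\Psi(\bar q^J)\ge\rho\,\Psi_r^\star(T_I),
\]
and \eqref{eq:dominant} fails on $T_I$.
\end{proof}

\begin{remark}[Reach of the lower bound]
The competitor $\bar q^J$ is a modular tube, with $k_h$ discards in each score $h\in J$. Competing only with modular tubes of total budget $r$ therefore already requires $\tau(r+1)$ boundary trajectories. Also, the proof uses only the ``if'' part of (B1). It thus covers stable compression schemes that always keep at most $s$ trajectories, discards included, and the projective rules with several boundaries of \cite{Foundations} under the same size bound.
\end{remark}

\subsection{Evaluation for tube costs}

We use the following observation. If all $k$-subsets of some $m$ indices are critical at one point, then
\begin{equation}
\tau\ge m/k,
\label{eq:mk}
\end{equation}
because the $k$ smallest of the corresponding $m$ entries of a cover must sum to at least one.

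\begin{corollary}[Shift-compatible boxes]\label{cor:shift}
Fix any matrix $A_K$, and let $\Psi=\Psh$.

\emph{(i)} For $\rho>1$, $\tau(\rho)\le\rho/(\rho-1)$. The same bound holds for every sublinear cost.

\emph{(ii)} If $c_t=c\ne0$ for all $t$, then $\tau(\rho)\to\rho/(\rho-1)$ as $H\to\infty$, for every $\rho>1$.

\emph{(iii)} If all entries of all $c_t$ are positive, then $\tau(1)=nH$ and
\begin{equation}
s^\star(1,r)=nH(r+1).
\end{equation}
\end{corollary}

\begin{proof}
(i) By \eqref{eq:share}, a critical set has share greater than $1-1/\rho$. Hence $\rho\,p(q)/(\rho-1)$ is a cover.

(ii) Fix an integer $m\ge1$ and put $k:=\lfloor m(1-1/\rho)\rfloor+1$, so that $\rho(m-k)<m$. Choose an integer $L\ge2$ with $\rho(m-k)<m(1-1/L)$, and let $H>L^{m-1}$. Pick a state component with positive weight, and scale that weight to one.

In this component, place a threshold $L^i$ at time $H+1-L^{m-i}$, for $i=1,\ldots,m$. Set all other thresholds to zero. Then $q_1=0$, so \eqref{eq:closure} reduces to a running maximum.

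Taken alone, each of the $m$ thresholds costs $L^m$. When all are present, the $i$th is the running maximum for at least $L^{m-i}(1-1/L)$ steps. For every set $J$ of $k$ of these thresholds, it follows that
\[
\Psh(q)\ge mL^m(1-1/L),\qquad \Psh(q^{-J})\le(m-k)L^m.
\]
Every such $J$ is therefore critical, and \eqref{eq:mk} gives $\tau\ge(1-1/\rho+1/m)^{-1}$. Since $m$ is arbitrary, (i) completes the proof.

(iii) Choose $q_1>0$ and $q_{t+1}>q_t+|A_K^t|q_1$ for all $t<H$. Then $b(q)=q$. Setting one entry of $q$ to zero strictly lowers that entry of $b$ and raises none. All singletons are critical, so $\tau(1)=M=nH$, and the two sides of \eqref{eq:main} coincide.
\end{proof}

\begin{remark}[Other costs and the additive term]\label{rem:other}
For the volume $\prod_hq_h$, every singleton is critical at any $q>0$. Hence $s^\star(\rho,r)=M(r+1)$ for every $\rho$, and approximation saves nothing. For the cost $\max_hq_h$ we have $\tau=1$, and a scalar order statistic attains the lower bound $r+1$.

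For the sum $\one^\top q$, taking $q=\one$ in \eqref{eq:mk} gives $\tau\ge(1-1/\rho+1/M)^{-1}$, and $\tau=M$ if $\rho(M-1)<M$. For this cost and fixed $\rho$, a term of order $M$ in \eqref{eq:main} is unavoidable. Indeed, run the lower-bound construction with $q=\one$. The sample $T_I$ has at most $s$ points outside $C_0$, so $\Psi_r^\star(T_I)\le\max\{s-r,0\}+M\eta$. The calibrated cost is at least $M$. Letting $\eta\to0$ yields $s^\star(\rho,r)\ge r+M/\rho$.
\end{remark}

\section{Statistical and Computational Limits}\label{sec:limits}

\subsection{Independent sampling}

The unfavorable sample in Theorem~\ref{thm:main} is tailored to the calibrator, so one might expect such samples to become negligible as $N$ grows. For calibrators that certify a box, they do not.

Consider a sequence of proper calibrators, chosen without knowledge of the law. The $N$th has boundary size at most $s_N$ and is applied to $N$ i.i.d.\ trajectories. Assume $s_N/N\to\eps\in(0,1)$, so that the risk level given by \eqref{eq:beta} tends to $\eps$ at any fixed confidence. For $\alpha\in(0,1)$, call the sequence \emph{$(\rho,\alpha)$-efficient} if
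\begin{equation}
\Pp^N\{\Psi(\hat q)\le\rho\,\Psi(q^\circ)\}\to1
\label{eq:efficient}
\end{equation}
for every law with a density and every fixed $q^\circ$ with $V(q^\circ)\le\alpha$.

\begin{theorem}[Sharp risk inflation]\label{thm:iid}
Let Assumption~\ref{ass:cost} hold, and let $\tau=\tau(\rho)$.

\emph{(i)} If $\eps>\tau\alpha$, the peeling calibrators of Theorem~\ref{thm:main} are $(\rho,\alpha)$-efficient.

\emph{(ii)} If $\eps<\tau\alpha$, no sequence of proper calibrators whose certified sets are boxes $\{y\le\hat q(T)\}$ is $(\rho,\alpha)$-efficient.
\end{theorem}

\begin{proof}
For (i), choose $\alpha'>\alpha$ with $\tau\alpha'<\eps$, and put $r=\lfloor\alpha'N\rfloor$. For large $N$ we have $s_N\ge\tau r+M$. By Theorem~\ref{thm:main}, the event in \eqref{eq:efficient} then contains $\{D_T(q^\circ)\le r\}$. The probability of the latter tends to one by the law of large numbers. Part (ii) is proved in Appendix~\ref{app:iid}.
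\end{proof}

For the sum of $M\ge2$ widths, $\tau=M$ when $\rho$ is close to one. No sequence as in (ii) can therefore approach, for all laws, the optimal cost at any risk level above the Bonferroni level $\eps/M$. In particular, none is universally consistent for the optimal cost at its own certified risk.

\subsection{Polynomial-time designers}

A designer can avoid the preceding bounds by giving up the proper boundary. Under a standard conjecture, this does not improve the factor $\rho/(\rho-1)$ in polynomial time.

The small-set expansion hypothesis (SSEH) \cite{RS2010} enters only through the following result of Manurangsi \cite{Manurangsi2018}. Under SSEH, for every $\delta>0$, it is NP-hard to distinguish two cases for a bipartite graph with $m$ vertices on each side:
\begin{itemize}
\item[(Y)] there is a complete bipartite subgraph with at least $(1/2-\delta)m$ vertices on each side;
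\item[(N)] there is no complete bipartite subgraph with at least $\delta m$ vertices on each side.
\end{itemize}

\begin{theorem}[Computational optimality]\label{thm:hard}
Assume SSEH. Let $\Psi(q)=\one^\top q$, with $M$ part of the input, and fix $\rho>1$ and $1\le\sigma<\rho/(\rho-1)$.

\emph{(i)} Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm maps every sample $T$ in $\{0,1\}^M$ and every $r$ to a box $q$ with
\[
D_T(q)\le\sigma r+M,\qquad \Psi(q)\le\rho\,\Psi_r^\star(T).
\]

\emph{(ii)} Fix $0<\alpha<1/\sigma$. Unless ${\rm NP}\subseteq{\rm BPP}$, no randomized algorithm with i.i.d.\ sample access and running time polynomial in $M$ returns, for every law on $\{0,1\}^M$ and with probability at least $2/3$, a box $q$ with
\[
V(q)\le\sigma\alpha,\qquad \Psi(q)\le\rho\min_{V(q^\circ)\le\alpha}\Psi(q^\circ).
\]
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Part (ii) allows any division of the data into tuning and calibration samples.

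For $\sigma>\rho/(\rho-1)$, peeling with the shares \eqref{eq:euler} solves both tasks. For (i), take $s=\lfloor\sigma r\rfloor+M$, or return $q=0$ if this exceeds $N$. For (ii), take $s=\lfloor\eps'N\rfloor$ with $\alpha\rho/(\rho-1)<\eps'<\sigma\alpha$, and let $N$ be a sufficiently large constant multiple of $M$. Proposition~\ref{prop:proper} then controls the risk, and Theorem~\ref{thm:sublinear} controls the cost as in the proof of Theorem~\ref{thm:iid}(i).

\section{Numerical Illustration}\label{sec:numerics}

The benchmark in the first version of \cite{CTMPC} has $M=30$ half-widths, $N=2500$ and $s=101$. It certifies the risk $0.0471$ with confidence $0.95$, and it uses a further $2500$ trajectories to tune the shape. Peeling with $s=101$ has the same certificate and needs no tuning trajectories.

Here $\nu=72$, so Theorem~\ref{thm:sublinear} gives the factor $72/(72-r)$ for every sublinear cost. For a lower bound, take the sum of the widths and run the construction of Theorem~\ref{thm:main} with $q=\one$. If $30$ nonnegative integers sum to at most $101$, then the $k$ smallest sum to at most $3k$ for every $k\le19$. Otherwise the total would be at least $3k+1+4(30-k)>101$. Thus no proper calibrator with $s=101$ has a factor below $90/(90-r)$ at $r=3k$. Table~\ref{tab:bounds} evaluates both formulas; no simulation is involved.

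\begin{table}[t]
\centering
\caption{Dominance factors for $M=30$ and $s=101$, rounded outward. The lower bound is for the sum of the widths.}
\label{tab:bounds}
\begin{tabular}{lccccc}
\toprule
Discards $r$ & 6 & 12 & 18 & 24 & 36\\
\midrule
Any proper calibrator, at least & 1.07 & 1.15 & 1.25 & 1.36 & 1.66\\
Weighted peeling, at most & 1.10 & 1.20 & 1.34 & 1.50 & 2.00\\
\bottomrule
\end{tabular}
\end{table}

With positive weights, Corollary~\ref{cor:shift}(iii) shows that the factor one is achievable at this certificate only for $r\le2$. At $r=100$ it would require a boundary size of $3030$, which exceeds the calibration sample.

\section{Discussion}\label{sec:discussion}

The three lower bounds restrict different resources. Theorem~\ref{thm:main} allows unlimited computation, arbitrary certified sets and any fixed tuning outcome, but it asks for a guarantee on every sample. Theorem~\ref{thm:iid} asks only for a guarantee with probability tending to one, but it requires a certified box and excludes tuning data. Theorem~\ref{thm:hard} restricts only the running time, and it is conditional. None of them prevents solving \eqref{eq:opt} exactly and certifying the solution by another argument, such as that of \cite{CampiGaratti2011}.

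Two questions remain open. The bounds in \eqref{eq:main} differ by up to $M-\tau$, and we do not determine the exact integer $s^\star$ for a general cost. We also do not determine the best factor for a randomized proper calibrator whose cost is measured in expectation.

\section{Conclusion}\label{sec:conclusion}

For every continuous nondecreasing cost, a fractional covering number gives the number of boundary trajectories needed per discard to approximate the collective optimum, up to an additive term of at most $M$ in the total. For shift-compatible boxes, this number is $nH$ for exact dominance with positive weights and at most $\rho/(\rho-1)$ for a factor $\rho>1$. Peeling each threshold in proportion to its share of the tightening cost achieves the latter bound. It learns the tube shape from the calibration sample and keeps the beta certificate.

\appendices

\section{Proof of Theorem~\ref{thm:iid}(ii)}\label{app:iid}

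\emph{Step 1: location of the boundary.} Consider a proper calibrator that certifies boxes. We claim that, for Lebesgue-almost every sample $T$ of a given size greater than $s$:
\begin{enumerate}
\item[(a)] every nonboundary point satisfies $y\le\hat q(T)$;
\item[(b)] every boundary point satisfies $y_h\ge\hat q_h(T)$ for some $h$.
\end{enumerate}
We may assume that $T$ is tie-free with positive entries.

For (a), let $i\notin\cB(T)$, and let $I$ contain all the other indices. By (B1), $y^i\le\hat q(T_I)$. Take any $0\le y<y^i$ such that $(T,y)$ is tie-free. The box $\cE(T_I)$ accepts both $y^i$ and $y$, so (B1) gives $\cB(T,y)\subseteq I$. This boundary lies among the indices of $T$, and a second use of (B1) gives $y\le\hat q(T)$. Now let $y\uparrow y^i$.

For (b), fix a tie-free sample $T'$ of size at least $s$ and a rational vector $v$. Let $G$ be the set of $y\le v$ such that $(T',y)$ is tie-free, $y$ is one of its boundary points, and $v\le\hat q(T',y)$. Suppose that $y,y'\in G$ differ in every coordinate. In the sample $(T',y,y')$, each of these two points is accepted by the box fitted without it. By (B1), the boundary of this sample contains neither. By (B2), it equals the boundary of $(T',y)$, which contains $y$. This is a contradiction.

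Hence $G$ lies in a union of $M$ hyperplanes and is null. A boundary point strictly below $\hat q$ in all coordinates belongs to $G$ for some rational $v$. Fubini's theorem and a countable union give (b).

\emph{Step 2: a region that often contains the boundary.} Take $q$, $\eta$ and the cubes $C_0,\ldots,C_M$ from the proof of Theorem~\ref{thm:main}. Apply the $N$th calibrator to an auxiliary sample $T$ of $(M+1)N$ independent points, uniform on the union of the cubes.

Since $\eps<1$, with probability tending to one every cube contains more than $s_N$ points. Then (a) gives $\hat q(T)\ge q>\eta\one$. By (a) and (b), the boundary avoids $C_0$. Within $C_h$, it consists of the $k_h$ points with the largest $h$th score, for some integers with $\sum_hk_h\le s_N$.

Fix $\delta>0$ with $\eps+(2M+1)\delta<\min\{1,\tau\alpha\}$, and put
\[
a_h:=\delta\bigl(\lfloor k_h/(\delta N)\rfloor+2\bigr).
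\]
Then $k_h/N+\delta<a_h\le k_h/N+2\delta$. For large $N$,
\begin{equation}
\bar a:=\one^\top a<\min\{1,\tau\alpha\}.
\label{eq:abar}
\end{equation}
Thus $a$ ranges over a finite set that does not depend on $N$.

Let $R_h$ be the slab of $C_h$ with the largest $h$th scores and relative volume $a_h$, and let $R:=\bigcup_hR_h$. Apply the law of large numbers to the finitely many possible slabs. With probability tending to one, each $R_h$ contains at least $(a_h-\delta)N>k_h$ points, and each $C_h\setminus R_h$ contains a point.

By the pigeonhole principle, there are a fixed vector $a$ satisfying \eqref{eq:abar} and a constant $\kappa>0$ such that, for infinitely many $N$, the following event $F_N$ has probability at least $\kappa$: the boundary lies in $R$, and each $C_h\setminus R_h$ contains a sample point.

\emph{Step 3: the unfavorable law.} Let $P$ be uniform on $R$ with probability $\bar a$, and uniform on $C_0$ otherwise. This law has a density and does not depend on $N$. By \eqref{eq:abar}, the vector $a/\alpha$ is not a cover at $q$, so some critical $J$ has $a(J)<\alpha$. Under $P$, the box $\bar q^J$ has risk $a(J)<\alpha$.

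Let $K$ count the points of $T$ in $R$. It is binomial with mean $\bar aN$ and variance at most $N$. With probability tending to one, $K\le N$ and $C_0$ contains at least $N-K$ points. In that case, let $I$ index the points in $R$ and the first $N-K$ points in $C_0$. On $F_N$, property (B1) gives $\hat q(T_I)\ge q$.

Given which points fall in $R$ and in $C_0$, the sample $T_I$ is distributed, up to order, as a $P^N$-sample conditioned on having $K$ points in $R$. Let $\phi_N(k)$ be the probability of $\{\hat q\ge q\}$ under $P^N$, given $k$ points in $R$. Put
\[
W_N:=\{k:|k-\bar aN|\le2\sqrt{N/\kappa}\}.
\]
Chebyshev's inequality gives $\Pp\{K\notin W_N\}\le\kappa/4$. Hence, for infinitely many $N$,
\[
\sum_{k\in W_N}\Pp\{K=k\}\,\phi_N(k)\ge\kappa/2.
\]

Under $P^N$, the number $K'$ of points in $R$ is binomial with the same mean as $K$. Both variances are fixed positive multiples of $N$. By the de Moivre--Laplace local limit theorem, there is $\kappa'>0$ such that $\Pp\{K'=k\}\ge\kappa'\,\Pp\{K=k\}$ for all $k\in W_N$ and all large $N$.

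Consequently $P^N\{\hat q\ge q\}\ge\kappa\kappa'/2$ for infinitely many $N$. On that event, \eqref{eq:eta} gives $\Psi(\hat q)>\rho\,\Psi(\bar q^J)$. Thus \eqref{eq:efficient} fails with $q^\circ=\bar q^J$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Since $1-1/\rho<1/\sigma\le1$, there is a dyadic number $a=j/2^k$ strictly between $1-1/\rho$ and $1/\sigma$. Choose a rational $\delta>0$ so small that $\zeta:=k\delta$ satisfies
\begin{equation}
\sigma(a+\zeta)<1-\zeta,\qquad \rho(1-a+\zeta)<1-\zeta.
\label{eq:gap}
\end{equation}
For (ii), also require $\sigma\alpha<1-\zeta$.

Take a bipartite graph with sides $X$ and $Z$ of size $m$ that satisfies (Y) or (N). We may assume $m\ge1/\delta$. Form a matrix with rows $u\in X^k$ and columns $v\in Z^k$. Set $y_v^u=1$ if none of the pairs $(u_i,v_i)$ is an edge, and $y_v^u=0$ otherwise. The rows are score vectors of length $M=m^k$, and there are $M$ of them. The construction takes polynomial time because $k$ is a constant.

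\emph{Case (Y).} Let $X_0\times Z_0$ be a complete bipartite subgraph, trimmed so that both sides have density in $[1/2-\delta,1/2]$. Define bit strings by
\[
\xi_i(u):=\one\{u_i\notin X_0\},\qquad \chi_i(v):=\one\{v_i\in Z_0\}.
\]
If $y_v^u=1$, then $\xi(u)\ge\chi(v)$.

Let $\mathcal A\subset\{0,1\}^k$ consist of the $j$ strings with the largest binary values. This set is closed upward and has density $a$. Put $q_v^\circ=0$ if $\chi(v)\in\mathcal A$, and $q_v^\circ=1$ otherwise. Every row rejected by $q^\circ$ has $\xi(u)\in\mathcal A$.

For uniform $u$ and $v$, the laws of $\xi(u)$ and $\chi(v)$ are within total variation distance $k\delta=\zeta$ of the uniform law. Hence $q^\circ$ rejects at most a fraction $a+\zeta$ of the rows and costs at most $(1-a+\zeta)M$.

\emph{Case (N).} We claim that any sets $U\subseteq X^k$ and $W\subseteq Z^k$ of density at least $k\delta$ contain a pair with $y_v^u=1$. For $k=1$, this is (N).

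For $k>1$, consider the first coordinates whose fiber in $U$ has density at least $(k-1)\delta$. They form a set of density at least $\delta$, since otherwise $U$ would have density below $k\delta$. The same holds for $W$. By (N), two such first coordinates are nonadjacent. Induction on their fibers proves the claim.

Now let a box $q$ reject at most a fraction $1-\zeta$ of the rows. The accepted rows have density at least $\zeta$, and they vanish on all columns with $q_v<1$. By the claim, those columns have density below $\zeta$. Hence $q$ costs more than $(1-\zeta)M$.

\emph{Deciding between the cases.} For (i), repeat each row $\Lambda$ times, where the constant $\Lambda$ satisfies $\sigma(a+\zeta)+1/\Lambda\le1-\zeta$. Put $N=\Lambda M$ and $r=\lfloor(a+\zeta)N\rfloor$. Then $\sigma r+M\le(1-\zeta)N$. By \eqref{eq:gap}, the returned box costs less than $(1-\zeta)M$ in case (Y). It costs more than that in case (N). The algorithm would thus decide an NP-hard problem.

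For (ii), choose a dyadic number $\pi$ with
\[
\frac{\sigma\alpha}{1-\zeta}<\pi<\min\Bigl\{1,\frac{\alpha}{a+\zeta}\Bigr\},
\]
which is possible by the choice of $\zeta$. Let a trajectory be a uniformly chosen row with probability $\pi$, and the zero vector otherwise. This law can be sampled in polynomial time with negligible error.

In case (Y), $V(q^\circ)\le\alpha$. In case (N), every box of risk at most $\sigma\alpha$ rejects at most a fraction $1-\zeta$ of the rows. The same cost comparison therefore distinguishes the cases with bounded error, which gives ${\rm NP}\subseteq{\rm BPP}$. \hfill$\square$

\end{document}
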